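# When Do Nonidentical Constraints Reduce the Delay Margin of Distributed Subgradient Projection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient projection algorithm of Lin, Ren and Song, in which all messages are held to a common delay ρ and each agent compensates with a multiple σ of its own recent displacement. Its convergence is known when σ does not exceed any self-weight. We ask whether, beyond this range, local constraints can destabilize an iteration that is stable without them. The constraint sets are compact and convex with a common interior point, and the step sizes are square summable but not summable. First, we consider a fixed strongly connected graph with a normal weight matrix, for example a symmetric or circulant one. The algorithm then converges for all constraints and convex objectives if and only if the unconstrained linear iteration reaches consensus. Second, for a general fixed digraph, convergence holds if the numerical range of the weight matrix on the disagreement subspace lies in the linear stability region. The spectrum alone does not suffice: we give a balanced nine-agent network that is linearly stable for every delay but fails under constraints for every ρ ≥ 9. Finally, for jointly connected switching graphs with a common left Perron vector and 0 < σ < 1 + 1/ρ, we find the smallest lower bound on the self-weights that guarantees convergence.

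*Key words:* Distributed optimization, Nonidentical constraints, Delay margin, Numerical range, Switching topologies.

## 1 Introduction

In constrained distributed optimization, each agent knows one term of the objective and one of the constraint sets. The projected subgradient method of [1] combines averaging, a local subgradient step and a local projection. Delayed versions of constrained consensus and of this method are studied in [2–4]. In [2], every message is held until it is exactly ρ steps old, and agent $i$ adds the correction $\sigma(x^i(k)-x^i(k-\rho))$. Convergence with nonidentical constraints is proved when σ is at most every self-weight. The averaging step is then a convex combination of past states, and the analysis depends on this. Table I of [2] reports instability for a larger σ, but the stability boundary is not located.

Without constraints and objectives, the boundary is classical for fixed graphs. The iteration splits into scalar trinomial recursions, whose stability is determined in [5, 6]. Delay margins for linear consensus with self-delays are given in [7, 8]. In particular, for σ = 1 and fixed balanced digraphs, [8] gives the exact spectral test and a degree bound of size $1/(2\rho+1)$. Nonidentical projections destroy this modal decomposition, so the linear results do not carry over.

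The nonlinear results known to us address other settings or give only sufficient conditions. The frequency criteria of [9] concern sector nonlinearities in the couplings. The analysis of delayed proximal gradient methods in [10] allows varying delays and nonquadratic costs. For σ = 1, a symmetric weight matrix $A$ and zero objectives, it requires $\lambda_{\max}(I-A)<2/(2\rho+1)$, which is strictly below the linear threshold. In [11], the guarantees of unconstrained algorithms with delayed feedback are transferred to constrained problems, but the algorithm is changed by projecting in a Lyapunov norm.

In this paper, we keep the algorithm of [2] and ask whether the local projections reduce its delay margin. Our method uses a first-order multiplier of Zames–Falb type [12], a tool brought into optimization in [13]. The new observation is that the derivative of the characteristic polynomial is such a multiplier. It does not depend on the eigenvalue, and it certifies the entire linear stability region.

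There are three contributions.

1. On fixed graphs we prove a numerical range criterion. For normal weight matrices it is necessary and sufficient, so constraints leave the delay margin unchanged.
2. We show that on a nonnormal balanced graph, constraints can turn an infinite delay margin into a finite one.
3. For switching graphs we replace the condition of [2] on the self-weights by the weakest possible lower bound, with equality allowed.

We do not obtain a necessary and sufficient test for each individual nonnormal graph.

*Notations.* $|\cdot|$ is the Euclidean norm or the modulus, $\mathrm i$ is the imaginary unit, $\mathbf 1$ is the all-ones vector, and $P_Y$ is the projection on a closed convex set $Y$. The letters $c,C$ denote positive constants that are independent of time and may change from line to line.

## 2 Preliminaries

Let $q\in\mathbb R^n$ be positive with $\sum_iq_i=1$. For $x,y\in(\mathbb R^m)^n$, put
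$$\langle x,y\rangle=\sum_iq_i(x^i)^Ty^i,\qquad x_{\rm av}=\sum_iq_ix^i,\qquad x_\perp=x-\mathbf 1x_{\rm av},$$
and let $\|\cdot\|$ be the associated norm. A matrix $A=[a_{ij}]$ acts by $(Ax)^i=\sum_ja_{ij}x^j$, and its graph has an edge from $j$ to $i$ when $a_{ij}>0$.

Suppose that $A$ is stochastic and $q^TA=q^T$. Then $\|Ax\|\le\|x\|$ by Jensen's inequality, and $A$ commutes with the map $x\mapsto x_\perp$. Its numerical range on the disagreement subspace is the compact set
$$W(A)=\Big\{\sum_iq_i(Au)_i\overline{u_i}\;:\;u\in\mathbb C^n,\ q^Tu=0,\ \sum_iq_i|u_i|^2=1\Big\}.$$
We call $A$ *normal* if it commutes with its adjoint in this inner product. Symmetric, reversible ($q_ia_{ij}=q_ja_{ji}$) and circulant matrices are normal. If $A$ is normal and irreducible, $W(A)$ is the convex hull of the eigenvalues other than 1.

Let $Q(k)$ be a real quadratic form with constant coefficients in the vectors $u(k-\rho),\dots,u(k+1)$. Extend it to complex sequences by adding its values on the real and imaginary parts. For $|z|=1$, its value on the sequence $u(k)=z^ku_0$ does not depend on $k$. This Hermitian form in $u_0$ is the *symbol* of $Q$.

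**Lemma 1.** *If the symbol of $Q$ is nonnegative for all $|z|=1$, then for every sequence $u$ and all $s<t$,*
$$\sum_{k=s}^{t-1}Q(k)\ge-C\max_{s-\rho\le j\le s}\|u(j)\|^2-C\max_{t-\rho\le j\le t}\|u(j)\|^2 .$$

*Proof:* Replace $u$ by zero outside $[s-\rho,t]$. By Parseval's identity, the sum of the resulting forms over all integers $k$ is nonnegative. The terms with $s\le k<t$ are unchanged. At most $2(\rho+1)$ other terms are nonzero, and they involve only the displayed values of $u$. ∎

## 3 Problem Statement

There are $n\ge2$ agents. Agent $i$ knows a convex function $f_i:\mathbb R^m\to\mathbb R$ and a set $X_i\subset\mathbb R^m$. The problem is
$$\text{minimize } F(x)=\sum_iq_if_i(x)\quad\text{subject to } x\in X=\bigcap_iX_i. \tag{1}$$
Algorithm (17) of [2] is
$$\begin{aligned}v(k)&=\sigma x(k)+(A(k)-\sigma I)x(k-\rho),\\ x^i(k+1)&=P_{X_i}[v^i(k)-\alpha_kd^i(k)],\qquad d^i(k)\in\partial f_i(v^i(k)),\end{aligned}\tag{2}$$
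with $x^i(k)=x^i(0)\in X_i$ for $k\le0$. The integer $\rho\ge1$ bounds the actual delays, which are padded to ρ.

**Assumption 1.** Each $X_i$ is compact and convex, and $X$ contains a closed ball with center $\chi_0$ and radius $\delta>0$.

**Assumption 2.** $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 3.** Each $A(k)$ is stochastic with $q^TA(k)=q^T$, and its positive entries are at least some $\eta>0$. For some $M\ge1$, the union of any $M$ consecutive graphs is strongly connected.

Assumption 3 covers both settings of [2]. For doubly stochastic switching matrices, $q=\mathbf 1/n$ and (1) is the minimization of $\sum_if_i$. For a fixed strongly connected graph, $q$ is the left Perron vector and $M=1$.

Given σ, ρ and the matrices $A(k)$, we call (2) *convergent* if all $x^i(k)$ tend to one solution of (1) in every instance. An instance is a choice of $m$, objectives, initial states, subgradients, and sets and step sizes satisfying Assumptions 1 and 2. By the *linear iteration* we mean $x(k+1)=v(k)$.

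Throughout, $0<\sigma<1+1/\rho$, and
$$N=\rho+1,\qquad D=N-\sigma\rho>0,\qquad K=N^2-\sigma\rho^2=ND+\sigma\rho>1,$$
$$\phi(z)=z^N-\sigma z^\rho+\sigma,\qquad \psi(z)=z\phi'(z)=Nz^N-\sigma\rho z^\rho .$$
Thus $\phi(1)=1$, $\psi(1)=D$ and $\psi'(1)=K$. Expansion gives $D^2=(1-\sigma)K+\sigma$, so we may define
$$a_c=\sigma\Big(1-\frac1K\Big),\qquad w_c=1-a_c=\frac{D^2}{K}. \tag{3}$$
Let Ω be the set of $\lambda\in\mathbb C$ for which all roots of $\phi-\lambda$ lie in the open unit disc.

**Remark 1.** For a fixed strongly connected graph, the linear iteration reaches consensus from every history if and only if all eigenvalues $\lambda\ne1$ of $A$ lie in Ω. Indeed, each eigenvalue λ contributes the roots of $\phi-\lambda$. The simple eigenvalue 1 contributes $z=1$ and the roots of $z^\rho+(1-\sigma)(z^{\rho-1}+\dots+1)$, which lie in the open disc. For $\sigma\ge1$ this follows from $(\sigma-1)\rho<1$. For $\sigma<1$, the equation $1=\sigma z^{-1}+(1-\sigma)z^{-N}$ with $|z|\ge1$ forces $z=1$, and $\phi'(1)\neq0$. If $\sigma\ge1+1/\rho$, then Ω is empty by the Gauss–Lucas theorem, which explains the upper bound on σ.

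## 4 Delay margin with nonidentical constraints on fixed graphs

**Theorem 1.** *Let $A(k)=A$ be stochastic with a strongly connected graph.*

*(a) If $W(A)\subset\Omega$, then (2) is convergent.*

*(b) If (2) is convergent, then every eigenvalue $\lambda\neq1$ of $A$ lies in Ω. Moreover, for every eigenvalue μ of a proper principal submatrix of $A$, the polynomial $\phi-\mu$ has no root of modulus greater than one.*

*(c) If $A$ is normal, then (2) is convergent if and only if the linear iteration reaches consensus from every history.*

**Remark 2.** By [6], $\Omega\cap\mathbb R=(\sigma-|e^{\mathrm i\vartheta}-\sigma|,\,1)$, where $\vartheta\in(0,\pi/N)$ solves $\sin N\vartheta=\sigma\sin\rho\vartheta$. Hence, for symmetric or reversible $A$, algorithm (2) is convergent exactly when
$$\lambda_{\min}(A)>\sigma-|e^{\mathrm i\vartheta}-\sigma| .$$
For σ = 1 this is the Levin–May bound [5],
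$$\lambda_{\max}(I-A)<2\sin\frac{\pi}{4\rho+2}. \tag{4}$$
It exceeds $2/(2\rho+1)$ by a factor that increases from $3/2$ to $\pi/2$ with ρ.

Normality cannot be dropped from part (c).

**Theorem 2.** *Consider four directed triangles that share one vertex. Give each edge the weight $1/5$, choose the self-weights to make $A$ stochastic, and let $\sigma=7/10$. Then $A$ is doubly stochastic and the linear iteration reaches consensus for every $\rho\ge1$. However, (2) is not convergent for any $\rho\ge9$.*

### 4.1 Supporting lemmas

Lemmas 2 and 3 give the frequency inequalities. Lemma 4 reduces convergence to an energy inequality that involves neither the sets nor the objectives. Lemmas 5 and 6 construct nonconvergent instances.

**Lemma 2.** *If $\phi-\lambda$ has no root of modulus greater than one, then*
$$\operatorname{Re}\big[\overline{\psi(z)}(\phi(z)-\lambda)\big]\ge\tfrac N2|\phi(z)-\lambda|^2\qquad(|z|=1). \tag{5}$$
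*Moreover, $\lambda\in\Omega$ if and only if the left side is positive on the whole unit circle. In particular, Ω is convex.*

*Proof:* We use the classical logarithmic derivative argument. If $z_1,\dots,z_N$ are the roots and $z$ is not one of them, then
$$\frac{\psi(z)}{\phi(z)-\lambda}=\sum_j\frac1{1-z_j/z}.$$
Each term has real part at least $1/2$. This proves (5), which is trivial at a root, and it gives positivity when $\lambda\in\Omega$.

Conversely, positivity implies that $\phi-\lambda$ and ψ have the same winding number along the circle. All $N$ roots of ψ lie in the open disc because $\sigma\rho<N$. Hence $\lambda\in\Omega$. So Ω is an intersection of half-planes. ∎

**Lemma 3.** *For $|z|=1$, let*
$$H(z)=\operatorname{Re}\big[\overline{\psi(z)}(\phi(z)-1)\big],\qquad h(z)=H(z)-\frac{w_c}{2D}|\psi(z)-D|^2 .$$
*Then $c|z-1|^4\le h(z)\le C|z-1|^4$ and $H(z)\ge c|z-1|^2$.*

*Proof:* Write $z=e^{\mathrm i\omega}$, $c_j=1-\cos j\omega$ and $g=Nc_N-\sigma\rho c_\rho$. Expanding,
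$$H=\sigma(N+\rho)c_1+(1-\sigma)g,\qquad \tfrac12|\psi-D|^2=N\sigma\rho\,c_1+Dg .$$
By (3), $1-\sigma-w_c=-\sigma/K$ and $w_c/D=D/K$. Also $K(N+\rho)-DN\rho=N^3-\sigma\rho^3$. Therefore
$$h=\frac\sigma K\big(NG_N-\sigma\rho\,G_\rho\big),\qquad G_j=j^2c_1-c_j .$$
We have $G_1=0$, and $G_j$ is nondecreasing in $j$ because
$$c_{j+1}-c_j=2\sin\tfrac{(2j+1)\omega}2\,\sin\tfrac\omega2\le(2j+1)c_1 .$$
Thus $h\ge(\sigma D/K)G_N\ge(\sigma D/K)G_2$, where $G_2=|z-1|^4/2$. The upper bound follows from $G_j=O(\omega^4)$.

The bound on $H$ follows from $\psi'(1)=K\ne0$ near $z=1$, and from the bound on $h$ elsewhere. ∎

For an arbitrary sequence $x(k)\in(\mathbb R^m)^n$, $k\ge-\rho$, define
$$\begin{aligned}p(k)&=x(k+1)-\sigma x(k)-(A(k)-\sigma I)x(k-\rho),& y(k)&=Nx(k+1)-\sigma\rho\,x(k),\\ \xi(k)&=x(k)+(1-\sigma)\textstyle\sum_{j=1}^\rho x(k-j),& V(k)&=\tfrac12|\xi_{\rm av}(k)|^2,\\ \Delta(k)&=x(k+1)-x(k),& r(k)&=\|x_\perp(k)\|+\|\Delta(k)\|.\end{aligned}$$
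Put $T=\rho+M+1$ and $R(k)=\max_{|j-k|\le T}r(j)$. Then
$$p(k)=\xi(k+1)-\xi(k)+(I-A(k))x(k-\rho), \tag{6}$$
$$\langle\xi(k+1)-\xi(k),y(k)\rangle=\tfrac12\|\xi(k+1)\|^2-\tfrac12\|\xi(k)\|^2+Q_0(k), \tag{7}$$
where $Q_0(k)=\langle\xi(k+1)-\xi(k),\,y(k)-\frac12(\xi(k+1)+\xi(k))\rangle$.

The coefficients in each of $y$ and ξ sum to $D$. Hence $Q_0(k)$ is a quadratic form in the increments $\Delta(k-\rho),\dots,\Delta(k)$. For $x(k)=z^ku$, we have $\xi(k+1)-\xi(k)=z^{k-\rho}(\phi(z)-1)u$ and $y(k)=z^{k-\rho}\psi(z)u$, and $\|\xi(k)\|$ is constant. So, as a form in Δ,
$$Q_0\ \text{ has the symbol }\ \frac{H(z)}{|z-1|^2}\,\|u\|^2, \tag{8}$$
extended to $z=1$ by continuity.

**Lemma 4.** *Let Assumption 3 hold. Suppose that there are $c,C>0$ such that every sequence $x$ satisfies, for all $T\le s<t$,*
$$\sum_{k=s}^{t-1}\langle p(k),y(k)\rangle\ge V(t)-V(s)+c\sum_{k=s}^{t-1}r(k)^2-C\big(R(s)^2+R(t)^2\big). \tag{9}$$
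*Then (2) is convergent.*

*Proof:* Let $x(k)$ be generated by (2), let χ solve (1), and form the above quantities from the sequence $x(k)-\mathbf 1\chi$. The shift does not change $p$ or $r$. The states and the points $v^i(k)$ are bounded. Hence the subgradients are bounded, and the $f_i$ are Lipschitz on a ball containing all these points.

The vector $-p^i(k)-\alpha_kd^i(k)$ is an outer normal to $X_i$ at $x^i(k+1)$. Moreover,
$$y^i(k)=D\,(x^i(k+1)-\chi)+\sigma\rho\,(x^i(k+1)-x^i(k)),$$
where $\chi,x^i(k)\in X_i$ and both coefficients are positive. Therefore
$$\langle p(k),y(k)\rangle\le-\alpha_k\langle d(k),y(k)\rangle. \tag{10}$$

Let $\hat x(k)=P_X(x_{\rm av}(k))$ and $\varepsilon=\max_i|x^i(k)-x_{\rm av}(k)|$. As in [1], the point $(\delta x_{\rm av}(k)+\varepsilon\chi_0)/(\delta+\varepsilon)$ lies in every $X_i$, since it is a convex combination of $x^i(k)$ and a point of the ball in Assumption 1. Thus $|x_{\rm av}(k)-\hat x(k)|\le Cr(k)$.

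Put $r'(k)=\sum_{j=k-\rho}^kr(j)$. All $x^i(j)$ with $k-\rho\le j\le k+1$ are within $Cr'(k)$ of $\hat x(k)$. The same holds for their affine combinations $v^i(k)$ and $\chi+y^i(k)/D$. The subgradient inequality now gives
$$\langle d(k),y(k)\rangle\ge D\big(F(\hat x(k))-F(\chi)\big)-Cr'(k).$$
Insert this in (10), sum, and apply (9). Young's inequality bounds the resulting term $C\sum_k\alpha_kr'(k)$ by $\frac c2\sum_kr(k)^2+C\sum_k\alpha_k^2+CR(s)^2$. We obtain
$$V(t)+\frac c2\sum_{k=s}^{t-1}r(k)^2+D\sum_{k=s}^{t-1}\alpha_k\big(F(\hat x(k))-F(\chi)\big)\le V(s)+C\Big(\sum_{k\ge s}\alpha_k^2+R(s)^2+R(t)^2\Big). \tag{11}$$

The right side is bounded in $t$, so both nonnegative series on the left converge. In particular, $R(k)\to0$. Then (11) gives $\limsup_tV(t)\le\liminf_sV(s)$, so $V(k)$ converges. Since $V(k)=\frac12D^2|\hat x(k)-\chi|^2+o(1)$, the distance $|\hat x(k)-\chi|$ converges for every solution χ.

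Because $\sum_k\alpha_k=\infty$, some subsequence of $\hat x(k)$ tends to a solution. Taking this solution as χ shows that the whole sequence tends to it. Finally, $x^i(k)-\hat x(k)\to0$. ∎

**Lemma 5.** *Let $A$ be stochastic with a strongly connected graph, and suppose that one of the two conditions in Theorem 1(b) fails. Then there are $u\in\mathbb C^n\setminus\{0\}$, a number $z\ne1$ with $|z|=1$, and discs $Y_i\subset\mathbb C\cong\mathbb R^2$ of positive radii centered at zero with the following property. The sequence $x^i(k)=u_iz^k$ satisfies the recursion (2) with $X_i=Y_i$ and $f_i=0$.*

*Proof:* For $\Theta=\operatorname{diag}(\theta_i)\ge0$, let
$$\pi_\Theta(z)=\det\big(\phi(z)I+z^N\Theta-A\big).$$
We first find a Θ for which $\pi_\Theta$ has a root $z\neq1$ on the unit circle.

The degree of $\pi_\Theta$ is always $nN$, so its roots depend continuously on Θ. If $\Theta\neq0$, then $\pi_\Theta(1)\ne0$, since $I+\Theta-A$ is irreducibly diagonally dominant. If $\Theta=\theta I$ with $\theta>2\sigma$, all roots lie in the open disc. By continuity along a segment, it therefore suffices to find some $\Theta\ne0$ with a root outside the closed disc.

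Suppose that an eigenvalue $\lambda\ne1$ is not in Ω. If $\phi-\lambda$ has a root on the circle, this root is not 1, and we are done with $\Theta=0$. Otherwise there is a root outside the closed disc, and it persists for $\Theta=\epsilon I$ with small $\epsilon>0$.

Suppose instead that the condition fails for the principal submatrix $A_J$. Put $\theta_i=0$ on $J$ and $\theta_i=\theta$ off $J$. As $\theta\to\infty$,
$$\theta^{-(n-|J|)}\pi_\Theta(z)\to z^{N(n-|J|)}\det(\phi(z)I-A_J)$$
coefficientwise. By Hurwitz's theorem, $\pi_\Theta$ has a root outside the closed disc for large θ.

Now take Θ and $z$ as required, and a nonzero $u$ in the kernel of $\phi(z)I+z^N\Theta-A$. For $x^i(k)=u_iz^k$ we get $v^i(k)=(1+\theta_i)u_iz^{k+1}$. Give $Y_i$ the radius $|u_i|$ if $u_i\ne0$, and the radius 1 otherwise. Then $P_{Y_i}(v^i(k))=u_iz^{k+1}$. ∎

This rotating wave does not have the constant history prescribed in (2). One extra coordinate removes the discrepancy.

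**Lemma 6.** *Under the hypotheses of Lemma 5, (2) is not convergent.*

*Proof:* Put $\zeta^i(k)=u_iz^k$ for $k\ge1$ and $\zeta^i(k)=0$ for $k\le0$. Let $\beta(k)=\sigma\zeta(k)+(A-\sigma I)\zeta(k-\rho)$. For $k\ge N$, Lemma 5 gives $\zeta^i(k+1)=P_{Y_i}(\beta^i(k))$. We choose objectives that produce the first $N$ steps and are inactive afterwards.

Let $\Lambda=3^N/\min(1,\sigma)^\rho$. Put $\gamma(k)=0$ for $k\le0$, $\gamma(k)=3^k$ for $1\le k\le\rho$, and $\gamma(N)=\Lambda$. For $k\ge N$, define
$$\gamma(k+1)=P_{[0,\Lambda]}\big[\sigma\gamma(k)+(1-\sigma)\gamma(k-\rho)\big].$$
For $k\ge N$, the bracket is at least $3^N$. If $\sigma\ge1$, it is at least Λ by induction. If $\sigma<1$, then $\gamma(k)\ge\sigma^\rho\Lambda$ for $N\le k\le N+\rho$, and all later values are convex combinations of these.

For $0\le k\le\rho$, the same bracket equals $\tau_k:=\sigma\gamma(k)$. Put $\tau_N=\tau_\rho+1$. Since $\sigma<2$, we have $\tau_0<\dots<\tau_N\le3^N$, and $\gamma(k+1)>\tau_k$ for $0\le k\le\rho$. For these $k$, set
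$$\alpha_k=\frac{\gamma(k+1)-\tau_k}{\tau_N-\tau_k},\qquad g_k^i=\frac{\beta^i(k)-\zeta^i(k+1)}{\alpha_k}.$$
Put $g_N^i=0$, and $\alpha_k=1/k$ for $k\ge N$. Let $\ell_k$ be the tangent line at $\tau_k$ to the parabola $\frac12(\tau_N-\gamma)^2$. On $\mathbb R^2\times\mathbb R$, define
$$X_i=\epsilon Y_i\times[0,\Lambda],\qquad f_i(\zeta,\gamma)=\max_{0\le k\le N}\{\ell_k(\gamma)+\epsilon\,(g_k^i)^T\zeta\}.$$

We have $\ell_k(\tau_k)-\ell_j(\tau_k)=\frac12(\tau_k-\tau_j)^2$. Hence, for small $\epsilon>0$ and $0\le k\le\rho$, only the $k$th piece is active at $(\epsilon\beta^i(k),\tau_k)$. Likewise, only the last piece, which is zero, is active at $(\epsilon\beta^i(k),\gamma)$ for any $k$ and any $\gamma\ge\tau_N$.

By induction, (2) started from zero generates $x^i(k)=(\epsilon\zeta^i(k),\gamma(k))$. Assumptions 1 and 2 hold, and this sequence does not converge. ∎

### 4.2 Proofs of Theorems 1 and 2

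*Proof of Theorem 1:* (a) We verify (9). Split
$$\langle p,y\rangle=p_{\rm av}^Ty_{\rm av}+\langle p_\perp,y_\perp\rangle .$$
By (6), $p_{\rm av}(k)=\xi_{\rm av}(k+1)-\xi_{\rm av}(k)$. Apply (7) and (8) to the sequence $x_{\rm av}$. By Lemma 3, the symbol of $Q_0(k)-c|\Delta_{\rm av}(k)|^2$ is nonnegative for small $c$. Lemma 1 gives
$$\sum_{k=s}^{t-1}p_{\rm av}^Ty_{\rm av}\ge V(t)-V(s)+c\sum_{k=s}^{t-1}|\Delta_{\rm av}(k)|^2-C\big(R(s)^2+R(t)^2\big).$$

The second term is a quadratic form in $x_\perp$. On $x_\perp(k)=z^ku$ it has the value $\operatorname{Re}\langle(\phi(z)I-A)u,\psi(z)u\rangle$. Each nonzero coordinate vector $u_l\in\mathbb C^n$ of $u$, $1\le l\le m$, contributes
$$\|u_l\|^2\operatorname{Re}\big[\overline{\psi(z)}(\phi(z)-\lambda_l)\big]\quad\text{for some }\lambda_l\in W(A).$$
By Lemma 2 and compactness, the symbol is at least $c\|u\|^2$. Lemma 1 gives
$$\sum_{k=s}^{t-1}\langle p_\perp,y_\perp\rangle\ge c\sum_{k=s}^{t-1}\|x_\perp(k)\|^2-C\big(R(s)^2+R(t)^2\big).$$
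Since $r(k)^2\le C(\|x_\perp(k)\|^2+\|x_\perp(k+1)\|^2+|\Delta_{\rm av}(k)|^2)$, adding the two estimates proves (9). Lemma 4 applies.

(b) This is Lemma 6.

(c) If the eigenvalues other than 1 lie in the convex set Ω, then so does their convex hull $W(A)$. Combine (a), (b) and Remark 1. ∎

*Proof of Theorem 2:* Each vertex has equal in-degree and out-degree, so $A$ is doubly stochastic. Consider the vectors that are the same on all four triangles. On this subspace, $5(I-A)$ is represented by
$$\begin{pmatrix}4&-4&0\\0&1&-1\\-1&0&1\end{pmatrix},$$
whose characteristic polynomial is $\mu(\mu-3)^2$. A complementary invariant subspace consists of the vectors that vanish at the common vertex and sum to zero over the triangles. There $5(I-A)$ is triangular with unit diagonal.

Thus the eigenvalues $\lambda\ne1$ of $A$ are $2/5$ and $4/5$. Both satisfy $|\lambda-\sigma|\le1-\sigma$. A root of $\phi-\lambda$ with $|z|\ge1$ would satisfy $|z|^\rho|z-\sigma|\le1-\sigma$. This forces $z=1$ and then $\lambda=1$. So both eigenvalues lie in Ω for every ρ, and Remark 1 applies.

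The common vertex has self-weight $1/5$. At $z=e^{\mathrm i\pi/N}$,
$$\operatorname{Re}\big[\overline{\psi(z)}(\phi(z)-\tfrac15)\big]=0.99\rho+0.5-(1.05\rho+0.7)\cos(\pi/N).$$
For $\rho\ge9$ we have $\cos(\pi/N)>0.95$, so this number is negative. By Lemma 2, $\phi-1/5$ has a root outside the closed unit disc. Apply Theorem 1(b) to this $1\times1$ submatrix. ∎

## 5 Delay margin with nonidentical constraints on switching graphs

When the graph switches, a natural local design rule is a lower bound on the self-weights. The rule in [2] is $a_{ii}(k)\ge\sigma$. The same multiplier yields the optimal one.

**Theorem 3.** *Let $0<\sigma<1+1/\rho$ and*
$$a_c=\sigma\Big(1-\frac1{(\rho+1)^2-\sigma\rho^2}\Big).$$

*(a) If Assumption 3 holds and $a_{ii}(k)\ge a_c$ for all $i$ and $k$, then (2) is convergent.*

*(b) If $0<a<a_c$, then (2) is not convergent on any sufficiently long fixed directed cycle with self-weights $a$ and edge weights $1-a$.*

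**Remark 3.** For fixed $\sigma<1$, we have $a_c\uparrow\sigma$ as $\rho\to\infty$. So the rule of [2] is the weakest bound on the self-weights that works for all delays simultaneously. For a given delay, Theorem 3 also admits $\sigma\ge1$, which that rule excludes. At σ = 1, part (a) extends the linear fixed-graph degree bound of [8] to switching graphs with constraints and objectives.

*Proof of Theorem 3:* (a) The matrices $S(k)=I-(I-A(k))/w_c$ are stochastic and satisfy $q^TS(k)=q^T$. Writing $x=x(k-\rho)$, $y=y(k)$ and $S=S(k)$, we have the identity
$$\langle(I-A(k))x,y\rangle=\frac{w_c}{2D}\big(B(k)-\|y-Dx\|^2\big),$$
where
$$B(k)=D^2\big(\|x\|^2-\|Sx\|^2\big)+\|y-DSx\|^2\ge0 .$$

The vector $y(k)-Dx(k-\rho)$ is a linear combination of increments. As a form in Δ, its squared norm has the symbol $|\psi(z)-D|^2|z-1|^{-2}\|u\|^2$. By (8) and Lemma 3, for small $c$ the form
$$Q_0(k)-\frac{w_c}{2D}\|y(k)-Dx(k-\rho)\|^2-c\|\Delta(k)-\Delta(k-1)\|^2$$
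has the nonnegative symbol $(h(z)-c|z-1|^4)|z-1|^{-2}\|u\|^2$.

Also $\frac12\|\xi(k)\|^2=V(k)+\frac12\|\xi_\perp(k)\|^2$, and $\|\xi_\perp(k)\|\le CR(k)$. Hence (6), (7) and Lemma 1 give
$$\sum_{k=s}^{t-1}\langle p,y\rangle\ge V(t)-V(s)+c\sum_{k=s}^{t-1}\big(B(k)+\|\Delta(k)-\Delta(k-1)\|^2\big)-C\big(R(s)^2+R(t)^2\big). \tag{12}$$

It remains to control $r$ by the last sum. Put $L=\rho+M$ and
$$E(k)=\sum_{j=k+1}^{k+L}\|\Delta(j)-\Delta(j-1)\|^2+\sum_{j=k+\rho}^{k+L}B(j).$$
This is a nonnegative quadratic form in the window $x(k),\dots,x(k+L+1)$. It is unchanged when one consensus vector is added to the whole window.

Suppose that $E(k)=0$. Then Δ has a constant value $b$ on the window, so for $k+\rho\le j\le k+L$,
$$y(j)=Dx(j-\rho)+(ND+\sigma\rho)b=Dx(j-\rho)+Kb .$$
The equality $B(j)=0$ gives $S(j)x(j-\rho)=x(j-\rho)+(K/D)b$, and this vector has the same norm as $x(j-\rho)$. Therefore
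$$2\langle x(j-\rho),b\rangle+(K/D)\|b\|^2=0 .$$
Subtracting these equations for two consecutive $j$ yields $b=0$. So the window is constant, and its value is fixed by $M+1$ consecutive matrices $A(j)$. Their average is irreducible, so this value is a consensus vector.

Thus $E(k)$ vanishes only on constant consensus windows, where $r(k)$ also vanishes. The admissible tuples of $M+1$ matrices form a compact set, since their entries lie in $\{0\}\cup[\eta,1]$. Consequently $r(k)^2\le CE(k)$, with $C$ independent of $k$. Sum this over $s\le k\le t-1-L$, and bound the at most $L$ remaining terms by $R(t)^2$. Together with (12), this proves (9), and Lemma 4 applies.

(b) Let $w=1-a>w_c$. The cycle of length $n$ has the eigenvalue $\lambda=a+we^{2\pi\mathrm i/n}\neq1$. For $z=e^{\mathrm i\omega}$ and small ω,
$$\arg\psi(z)=(K/D)\omega+O(\omega^2),\qquad|\psi(z)|=D+O(\omega^2).$$
For large $n$ we can therefore choose $\omega\neq0$, tending to zero as $n$ grows, with $\arg\psi(z)=2\pi/n$. Using $|\psi-D|^2=(|\psi|-D)^2+2D(|\psi|-\operatorname{Re}\psi)$ and Lemma 3, we find
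$$\begin{aligned}\operatorname{Re}\big[\overline\psi(\phi-\lambda)\big]&=H-w\,(|\psi|-\operatorname{Re}\psi)\\&=h-\frac{w-w_c}{2D}|\psi-D|^2+\frac w{2D}(|\psi|-D)^2\\&=-\frac{(w-w_c)K^2}{2D}\,\omega^2+O(\omega^3).\end{aligned}$$
This is negative for large $n$. By Lemma 2, $\lambda\notin\Omega$, and Theorem 1(b) applies. ∎

For σ = 1, the results determine the admissible gain on every fixed digraph up to a factor π.

**Corollary 1.** *Let σ = 1, let $A$ be stochastic with a strongly connected graph, and put $w=\max_i(1-a_{ii})$. Then (2) is convergent if $w\le1/(2\rho+1)$, and it is not convergent if $w>2\sin(\pi/(4\rho+2))$.*

*Proof:* The first claim is Theorem 3(a), since $K=2\rho+1$. For the second, put $\vartheta=\pi/(2\rho+1)$ and $z=e^{\mathrm i\vartheta}$. Then
$$\phi(z)=1-2\sin(\vartheta/2),\qquad \operatorname{Re}\psi(z)=-(2\rho+1)\sin(\vartheta/2)<0 .$$
So (5) fails for $\lambda=1-w$. Apply Theorem 1(b) to the smallest diagonal entry. ∎

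## 6 Numerical Examples

The numbers in this section are evaluations of the formulas above.

Consider an undirected ring of eight agents with edge weight $b$, so that $\lambda_{\min}(A)=1-4b$. Table I of [2] reports instability for switching subgraphs of such a ring with $\sigma=0.9$, $b=0.3$ and $\rho\in\{5,10\}$. The self-weights there can be as small as $0.4$, whereas Theorem 3 gives $a_c=5/6$ and $a_c=27/31$, respectively. On the full ring, the roots of $\phi-\lambda_{\min}$ have a product of modulus $1.1$. By Theorem 1(b), the algorithm is not convergent there for any $\rho\ge1$.

Now take σ = 1, where the condition of [2] never holds. Table I compares the exact bound (4) for the fixed ring with the guarantee of Theorem 3(a) for jointly connected switching subgraphs. Both hold for all objectives and all constraint sets satisfying Assumption 1.

**Table I:** Admissible edge weights on the eight-agent ring, σ = 1

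| ρ | Fixed ring (necessary and sufficient) | Switching subgraphs (sufficient) |
|---|---|---|
| 1 | $b<1/4$ | $b\le1/6$ |
| 5 | $b<\frac12\sin(\pi/22)\approx0.0712$ | $b\le1/22\approx0.0455$ |
| 10 | $b<\frac12\sin(\pi/42)\approx0.0374$ | $b\le1/42\approx0.0238$ |

## 7 Conclusions

We have studied delay-compensated subgradient projection with a common padded delay and compact convex constraints having a common interior point. On fixed graphs with normal weight matrices, constraints do not reduce the delay margin. On other fixed digraphs, a numerical range condition is sufficient, and constraints can make an infinite margin finite. For switching graphs with a common left Perron vector, the optimal lower bound on the self-weights is $a_c$. An explicit necessary and sufficient test for an individual nonnormal graph remains open.
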